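\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pvec}{\mathbf{p}}
\newcommand{\qvec}{\mathbf{q}}
\newcommand{\fclamp}{\hat f}
\newcommand{\lo}{\underline{\lambda}}
\newcommand{\hi}{\overline{\lambda}}

\title{Symmetric Equilibrium in One Inequality:\\
A Short Proof for Concurrent Proposers with Admissible Payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When several proposers fill a block from one mempool, the cost of censoring a
transaction depends on how likely each of them is to include it. Saraf,
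Kaklamanis, Wadhwa and Elsheimy determine these probabilities for
\emph{admissible} payoffs, where the gain from including a transaction is a
continuous, strictly decreasing function of the probability that the others
include it. Their main theorem says that a symmetric equilibrium exists, that
its inclusion probabilities are unique, and that a single threshold describes
them.

We prove the whole theorem by summing one two-step inequality. One step shows
that the threshold profile is an equilibrium. The two steps together show that
it is a profitable deviation from every other symmetric profile. The proof uses
no duality theorem, potential function or fixed-point theorem, and it never
characterizes best responses. Under the same assumption, we also give short
proofs of the guarantees for their bisection algorithm and of the formula for
the least unconditional bribe.
\end{abstract}

\section{Introduction}
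\label{sec:introduction}

A blockchain with multiple concurrent proposers forces a censor to bribe many
parties. It also makes those parties compete, because a transaction is worth
less to a proposer when others include it too. The transaction fee mechanism
(TFM) decides how much less. To calculate throughput or the cost of censorship,
one must therefore first solve a game among the proposers.

Saraf, Kaklamanis, Wadhwa and Elsheimy~\cite{SKWE} solve this game for
admissible payoffs (Definition~\ref{def:admissible}). Their main
theorem~\cite[Theorem~13]{SKWE} identifies the unique symmetric equilibrium
profile. Each inclusion probability rises until the gain from inclusion drops to
a common threshold, subject to staying in $[0,1]$, and the threshold is chosen so
that the sub-blocks are full. Their algorithm, bribe formula and simulations all
rest on this statement.

\paragraph{Where the work goes.}
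The proof in~\cite{SKWE} describes all best responses by linear-programming
duality and complementary slackness. It deduces that every symmetric equilibrium
has a threshold, and then compares thresholds. Other treatments of such games
identify the equilibria with the optima of a concave program~\cite{MR,MKF}. Both
routes study an auxiliary optimization problem in order to learn what an unknown
equilibrium looks like. Since the theorem already names the answer, we ask:
\begin{quote}
\emph{Can the threshold profile itself be used to rule out all the others?}
\end{quote}

\subsection{Main contributions}

It can. Let $u_i(x)$ be the gain from including transaction $i$ when each other
proposer includes it with probability $x$. Let $\pvec$ be the threshold profile,
with threshold $\lambda^*$. For admissible payoffs, every other feasible profile
$\qvec$ satisfies
\[
  \sum_i (q_i-p_i)\,u_i(q_i)\;<\;\sum_i (q_i-p_i)\,u_i(p_i)
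  \;\le\;\sum_i (q_i-p_i)\,\lambda^*\;=\;0,
\]
and the comparisons can be checked one term at a time. So a switch from $\pvec$
to $\qvec$ does not pay when the others play $\pvec$, while a switch from $\qvec$
to $\pvec$ strictly pays when the others play $\qvec$. This gives existence,
uniqueness and the threshold form at once (Theorem~\ref{thm:main}). The only
other ingredients are the intermediate value theorem and a rounding formula that
turns probabilities into sub-blocks.

The hypotheses are those of~\cite{SKWE}. In particular, the payoff functions may
differ between transactions, and the capacity may be any real number strictly
between zero and the mempool size. We also reprove the two results built on the
main theorem: the analysis of bisection with exact function evaluations
(Theorem~\ref{thm:search}), and the formula for an unconditional bribe at
integer capacity (Theorem~\ref{thm:bribe}). Our proof of the latter includes the
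minimality of the bribe.

The main theorem is not new, and each step of the inequality is classical. Our
contribution is to chain the two steps so that the auxiliary optimization
problem is no longer needed.

\section{Related Work}
\label{sec:related-work}

\paragraph{Transaction selection games.}
Threshold equilibria for transaction selection go back to Lewenberg,
Sompolinsky and Zohar~\cite{LSZ}. As restated in~\cite[Lemma~III.2 and
Theorem~IV.1]{MR}, they reduce the game to marginals and construct a symmetric
equilibrium when all payoff functions are multiples of one decreasing function.
Lu, Qi and Chen~\cite[Lemmas~3.1 and~3.2]{LQC} show that a threshold condition
suffices for equilibrium against a Poisson number of competitors. They realize
marginals by systematic sampling, a method of Madow~\cite{Madow} that is also
used in~\cite{SKWE} and in our Lemma~\ref{lem:round}. For players who each
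choose a single item, Collet and Korman~\cite[Observation~2]{CK} record that the
threshold profile, known there as the ideal free distribution, is the only
symmetric equilibrium.

\paragraph{Potential functions.}
A second approach follows Beckmann, McGuire and Winsten~\cite{BMW} and
Rosenthal~\cite{Rosenthal}. M\"uller and Reiffers-Masson~\cite{MR} match the
equilibrium conditions for two fee rules with the Karush--Kuhn--Tucker conditions
of a concave program. Michou, Kontalexi and
Fotakis~\cite[Propositions~3.1 and~3.2]{MKF} give the shortest proof of
existence and uniqueness that we know for games of this type. They allow any
common family of pure strategies, which we do not. They require costs to rise
strictly with every additional user, which excludes two of the three TFMs below
once there are three proposers. That restriction is easy to remove, since
$\sum_i\int_0^{p_i}u_i(x)\,dx$ is strictly concave for all admissible payoffs.

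\paragraph{Multipliers and monotonicity.}
Our weak inequality is the elementary sufficiency argument for a Lagrange
multiplier, as in Everett~\cite{Everett}; Patriksson~\cite{Patriksson} surveys
such multipliers and the line searches that find them. Our strict inequality is
the strict monotonicity of the payoffs, which is the standard reason for
uniqueness in a variational inequality. The combined conclusion is what Hofbauer
and Sandholm~\cite{HS} call global evolutionary stability, and it is well known
to exclude other equilibria.

\paragraph{Comparison to earlier proofs.}
From the proof in~\cite{SKWE} we keep the choice of threshold and the sampling
step. We drop the dual program, strong duality, both directions of the
complementary-slackness analysis, and the comparison of two thresholds.
The potential route has four steps: construct the potential and compute its
gradient, prove strict concavity, obtain a maximizer by compactness, and identify
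the first-order condition with equilibrium. After these, the threshold form
still needs its own argument. Our proof begins by verifying the threshold form,
and replaces all four steps by the observation that $u_i(x)<u_i(p_i)$ when
$x>p_i$, with the reverse inequality when $x<p_i$.

\section{Model and Definitions}
\label{sec:model}

We use the model of~\cite{SKWE}. Each of $n\ge2$ proposers simultaneously picks
a sub-block of $\ell$ transactions out of the same $m$, where $0<\ell<m$.
Payoffs add over transactions. If $k$ other proposers include transaction $i$, a
proposer earns some amount $A_i(k)$ from it by omitting it, and $A_i(k)+T_i(k)$
by including it. Put
\[
  u_i(x)=\E\bigl[T_i(K)\bigr],\qquad K\sim\mathrm{Bin}(n-1,x).
\]
The \emph{profile} of a mixed strategy is its vector of inclusion probabilities.
It lies in
\[
  P_\ell=\Bigl\{\qvec\in[0,1]^m:\ \sum_i q_i=\ell\Bigr\}.
\]
Proposers randomize independently. So if one proposer has profile $\qvec$ and
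all the others have profile $\pvec$, her expected payoff is $\sum_i q_iu_i(p_i)$
plus a term that does not depend on her strategy.

\begin{definition}[Equilibrium profile]\label{def:eq}
A vector $\pvec\in P_\ell$ is a \emph{symmetric equilibrium profile} if
$\sum_i(q_i-p_i)\,u_i(p_i)\le0$ for every $\qvec\in P_\ell$.
\end{definition}

This definition makes sense for every real $\ell\in(0,m)$, and it is the
fixed-point condition of~\cite[Section~4.1]{SKWE}. For integer $\ell$ it
describes exactly the profiles of symmetric mixed Nash equilibria, because every
point of $P_\ell$ can be played:

\begin{lemma}[Systematic sampling~\cite{Madow}]\label{lem:round}
If $\ell$ is an integer, every $\qvec\in P_\ell$ is the profile of a random
$\ell$-subset.
\end{lemma}

\begin{proof}
Let $Q_i=q_1+\dots+q_i$, with $Q_0=0$. Draw $\theta$ uniformly from $[0,1)$ and
set
\[
  X_i=\lfloor Q_i+\theta\rfloor-\lfloor Q_{i-1}+\theta\rfloor\in\{0,1\}.
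\]
The sum of the $X_i$ telescopes to $\ell$. Also $\E X_i=q_i$, since
$\E\lfloor a+\theta\rfloor=a$ for every real $a$. Take the subset
$\{i:X_i=1\}$.
\end{proof}

\begin{definition}[Admissible payoffs]\label{def:admissible}
The payoffs are \emph{admissible} if every $u_i\colon[0,1]\to\R$ is continuous
and strictly decreasing. Write $\lo_i=u_i(1)$ and $\hi_i=u_i(0)$. The
\emph{clamped inverse} of $u_i$ and the \emph{total inclusion mass} are
\[
  \fclamp_i(\lambda)=
  \begin{cases}
    1 & \text{if }\lambda\le\lo_i,\\
    u_i^{-1}(\lambda) & \text{if }\lo_i<\lambda<\hi_i,\\
    0 & \text{if }\lambda\ge\hi_i,
  \end{cases}
  \qquad\qquad
  G(\lambda)=\sum_{i=1}^m\fclamp_i(\lambda).
\]
\end{definition}

In~\cite[Definition~8]{SKWE} the same assumption is phrased through the inverse
$f_i$ of $u_i$. Conditions (A1) and (A2) there make $f_i$ a continuous, strictly
decreasing bijection from $[\lo_i,\hi_i]$ to $[0,1]$, and (A3) ensures that
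$\min(\max(f_i,0),1)$ is the function $\fclamp_i$ above.

Each $\fclamp_i$ is continuous and non-increasing. Reading off the three cases of
its definition, we see that $p_i=\fclamp_i(\lambda)$ satisfies
\begin{equation}\label{eq:clamp}
  u_i(p_i)\le\lambda\ \text{ if }p_i<1,
  \qquad\qquad
  u_i(p_i)\ge\lambda\ \text{ if }p_i>0.
\end{equation}

\begin{example}[The three TFMs of~\cite{SKWE}]\label{ex:tfm}
Let transaction $i$ have tip $t_i>0$. The \emph{duplication-penalizing} TFM pays
the tip only to a sole includer, so $u_i(x)=t_i(1-x)^{n-1}$. The
\emph{collective} TFM shares the tip among all $n$ proposers whenever someone
includes the transaction, so $u_i(x)=\frac{t_i}{n}(1-x)^{n-1}$. The
\emph{even-split} TFM shares the tip among the includers. In expectation this is
the same as paying the first includer in a uniformly random order of the
proposers, so $u_i(x)=\frac{t_i}{n}\sum_{k=0}^{n-1}(1-x)^k$. All three are
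admissible.
\end{example}

\section{The Equilibrium and Its Computation}
\label{sec:equilibrium}

\subsection{Symmetric Equilibrium via One Inequality}

\begin{theorem}[Existence and uniqueness; {\cite[Theorem~13]{SKWE}}]
\label{thm:main}
Let the payoffs be admissible and let $\ell\in(0,m)$. Then $G(\lambda^*)=\ell$
has a solution. For every solution $\lambda^*$, the vector
\[
  \pvec=\bigl(\fclamp_1(\lambda^*),\dots,\fclamp_m(\lambda^*)\bigr)
\]
is a symmetric equilibrium profile, and there is no other. In particular, all
solutions give the same vector.
\end{theorem}

\begin{proof}
The function $G$ is continuous and takes the values $m$ and $0$, so it takes the
value $\ell$. Fix any solution $\lambda^*$; its vector $\pvec$ lies in $P_\ell$.
Let $\qvec\ne\pvec$ be another point of $P_\ell$. By strict monotonicity
and~\eqref{eq:clamp},
\begin{align*}
  q_i>p_i &\quad\Longrightarrow\quad u_i(q_i)<u_i(p_i)\le\lambda^*,\\
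  q_i<p_i &\quad\Longrightarrow\quad u_i(q_i)>u_i(p_i)\ge\lambda^*.
\end{align*}
Multiply by $q_i-p_i$ and sum over $i$:
\begin{equation}\label{eq:chain}
  \boxed{\;\sum_i(q_i-p_i)\,u_i(q_i)\;<\;\sum_i(q_i-p_i)\,u_i(p_i)
  \;\le\;\lambda^*(\ell-\ell)\;=\;0.\;}
\end{equation}
The second sum is at most zero for every such $\qvec$, so $\pvec$ is an
equilibrium profile. The first sum is negative, so $\qvec$ is not: when the
others play $\qvec$, a proposer gains by switching to $\pvec$.
\end{proof}

\begin{remark}[Underfull sub-blocks]
Suppose that at least $\ell$ transactions have $u_i(1)\ge0$. Then
$G(0)\ge\ell$, so we may choose $\lambda^*\ge0$. The final bound
in~\eqref{eq:chain}, now $\lambda^*(\sum_iq_i-\ell)$, is at most zero whenever
$\sum_iq_i\le\ell$. Hence $\pvec$ remains the unique symmetric equilibrium
profile if proposers may leave slots empty.
\end{remark}

\subsection{Analysis of the Binary Search}

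\paragraph{Setup.}
The algorithm of~\cite{SKWE} takes a tolerance $\varepsilon>0$ and starts from
the interval $I=[\min_i\lo_i,\max_i\hi_i]$, of length $\Delta$. Each round
evaluates $G$ at the midpoint $\hat\lambda$ of the current interval. If
$|G(\hat\lambda)-\ell|\le\varepsilon$, the algorithm returns
$\hat p_i=\fclamp_i(\hat\lambda)$ for all $i$. Otherwise it keeps the upper half
when $G(\hat\lambda)>\ell$, and the lower half when $G(\hat\lambda)<\ell$. We
assume that the $\fclamp_i$ are evaluated exactly.

A vector in $[0,1]^m$ is an \emph{$\varepsilon$-approximate equilibrium} in the
sense of~\cite{SKWE} if it satisfies~\eqref{eq:clamp} for some common $\lambda$
and its coordinates sum to within $\varepsilon$ of $\ell$. By uniform continuity
there is a $\delta>0$ such that $G$ changes by at most $\varepsilon$ between
points of $I$ at distance at most $\delta$. Fix any such $\delta$.

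\begin{theorem}[Termination and correctness; cf.\
{\cite[Theorems~14 and~16]{SKWE}}]\label{thm:search}
Under the hypotheses of Theorem~\ref{thm:main}, the search stops within
$\max\{1,\lceil\log_2(\Delta/\delta)\rceil\}$ rounds, each of which evaluates
every $\fclamp_i$ once. Its output $\hat\pvec$ is an $\varepsilon$-approximate
equilibrium, and $\|\hat\pvec-\pvec\|_1\le\varepsilon$.
\end{theorem}

\begin{proof}
Fix a solution $\lambda^*$. It lies in $I$, since $G$ equals $m$ or $0$ outside
$I$, and it is never discarded, since $G$ is non-increasing. So round $k$ has
$|\hat\lambda-\lambda^*|\le\Delta/2^k$, and the stopping test succeeds once
$\Delta/2^k\le\delta$. The output satisfies~\eqref{eq:clamp} at $\hat\lambda$
and has total mass $G(\hat\lambda)$, so it is an $\varepsilon$-approximate
equilibrium. Finally, the differences
$\fclamp_i(\hat\lambda)-\fclamp_i(\lambda^*)$ are all non-negative or all
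non-positive, so $\|\hat\pvec-\pvec\|_1=|G(\hat\lambda)-\ell|\le\varepsilon$.
\end{proof}

\section{Deriving the Least Bribe}
\label{sec:bribe}

\paragraph{Setup.}
Let the payoffs be admissible and let $\ell$ be an integer with $0<\ell<m$. An
adversary pays $b\ge0$ to each proposer who omits transaction $c$, whatever the
others do. This replaces $u_c$ by $u_c-b$ and preserves admissibility, so
Theorem~\ref{thm:main} gives a unique symmetric equilibrium profile $\pvec^b$.
The adversary wants all proposers to omit $c$ with probability at least
$s\in(0,1]$. Equivalently, it wants
\[
  p_c^b\le r,\qquad\text{where } r=1-s^{1/n}\in[0,1).
\]
Following the cut-and-paste method of~\cite[Section~5]{SKWE}, we give the other
transactions capacity $\ell-r$. Let $H=\sum_{i\ne c}\fclamp_i$. This function is
continuous and falls from $m-1$ to $0$, and $0<\ell-r\le m-1$. Hence
$H(\mu)=\ell-r$ has a largest solution $\mu$.

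\begin{theorem}[Least bribe]\label{thm:bribe}
In this setting, $p_c^b\le r$ if and only if $b\ge u_c(r)-\mu$. The least
successful bribe is therefore
\[
  b^*=\max\{0,\;u_c(r)-\mu\},
\]
and the adversary's expected total payment at this bribe is $n\,s^{1/n}\,b^*$.
\end{theorem}

\begin{proof}
Let $\lambda$ be a threshold for $\pvec^b$. Then $p_c^b=\ell-H(\lambda)$, so
$p_c^b\le r$ exactly when $\lambda\le\mu$. Applying~\eqref{eq:clamp} to $u_c-b$
gives
\begin{align*}
  p_c^b\le r &\quad\Longrightarrow\quad
     u_c(r)-b\le u_c(p_c^b)-b\le\lambda\le\mu,\\
  p_c^b> r &\quad\Longrightarrow\quad
     u_c(r)-b> u_c(p_c^b)-b\ge\lambda>\mu.
\end{align*}
This proves the equivalence.

If $b=u_c(r)-\mu\ge0$, the clamped inverse of $u_c-b$ takes the value $r$ at
$\mu$, so the total inclusion mass at $\mu$ is $\ell$. By
Theorem~\ref{thm:main}, $p_c^b=r$ and $p_i^b=\fclamp_i(\mu)$ for $i\ne c$. Each
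proposer then collects the bribe with probability $1-r=s^{1/n}$. If instead
$u_c(r)<\mu$, both $b^*$ and the payment are zero.
\end{proof}

\paragraph{Concrete TFMs.}
By Example~\ref{ex:tfm}, the values of $u_c(r)$ for the duplication-penalizing,
collective and even-split TFMs are, respectively,
\[
  t_c\,s^{(n-1)/n},\qquad
  \frac{t_c}{n}\,s^{(n-1)/n},\qquad
  \frac{t_c\,(1-s)}{n\,(1-s^{1/n})},
\]
where the last is read as $t_c$ at $s=1$. Subtracting $\mu$ recovers the three
formulas of~\cite{SKWE}.

\begin{remark}[Choice of threshold]
Taking the largest solution $\mu$ can matter. Consider the even-split TFM with
$n=2$, $\ell=1$ and $s=1$, a target with tip $4$, and two other transactions
with tips $4$ and $1$. Then $H=1$ on all of $[1,2]$. The least bribe is $4-2=2$,
while the smallest solution would give $3$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For admissible payoffs, comparing the threshold profile with an arbitrary
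alternative through~\eqref{eq:chain} shows that:
\begin{enumerate}
  \item the threshold profile is a symmetric equilibrium;
  \item it is a profitable deviation from every other symmetric profile, and
        hence the only symmetric equilibrium profile.
\end{enumerate}
The analysis of bisection and the least unconditional bribe then follow from the
same property~\eqref{eq:clamp} of the clamped inverse.

As in~\cite{SKWE}, uniqueness concerns the inclusion probabilities of symmetric
equilibria. Many distributions over sub-blocks may share these probabilities, and
asymmetric equilibria may exist. Our argument also needs all proposers to have
the same feasible set, so it does not address the private mempools
that~\cite{SKWE} propose for further study.

\end{document}
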